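\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Bang-Bang Principle for Swing Options\\ in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a continuous-time swing option with a binding volume constraint can be exercised optimally at the two extreme rates alone. For a general filtration, we show that this is possible for every cash flow if and only if almost all time is covered by periods which are known in advance to bring no information. In a Brownian or Poisson filtration, every control which spends the full volume agrees, with probability arbitrarily close to one, with the unique optimal control of some smooth cash flow. For a given cash flow, we identify the smallest set on which intermediate rates must be used. We also solve a model in which the price is redrawn at Poisson times, and determine exactly when its optimal control is bang-bang.
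\\[0.2cm] \emph{Keywords:} Backward SPDE, bang-bang principle, stochastic optimal control, swing options.
\\[0.2cm] \emph{AMS classification:} 49J30; 93E20; 60G07; 91G20.
\end{abstract}

\section{Introduction}

A swing option entitles its holder to draw a limited quantity of a commodity over a period of time, at a rate which is capped by the contract. The reward is linear in the rate. One therefore expects that the holder can do best by exercising, at each moment, either at the maximal rate or not at all. Such controls are called bang-bang.

In discrete time this expectation is a theorem. \citet{BBP} prove that a bang-bang optimal strategy exists if the global bounds are integer multiples of the local one; see also \citet{Bal}. For a deterministic cash flow in continuous time it follows from Lyapunov's convexity theorem. In the diffusion models of \citet{BLN} and \citet{BCV}, the Hamiltonian is maximized at an extreme rate, which again suggests a bang-bang rule.

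We work in the non-Markovian framework of \citet{BD}, referred to as [BD] below; the formulation by exercise rates goes back to \citet{Ke}. Given a discounted cash flow $X$ and the volume $y$ spent so far, the value is
$$
J(t,y)=\esssup_u E\Big[\int_t^T u(s)X(s)ds\,\Big|\,\F_t\Big],
$$
where $u$ is adapted, $0\le u\le L$, and $\int_t^Tu(s)ds\le 1-y$. It is shown in [BD] that $J$ solves the backward stochastic partial differential equation
$$
J(t,y)=E\Big[L\int_t^T\phi(s,y)_+ds\,\Big|\,\F_t\Big],\qquad \phi(s,y):=X(s)+D_y^-J(s,y),
$$
and that a control $u$ with cumulative volume $y^u$ is optimal exactly when
\begin{equation}\label{eq:incl}
u(s)\in\begin{cases}\{0\},&\phi(s,y^u(s))<0,\\ \{L\},&\phi(s,y^u(s))>0,\\ [0,L],&\phi(s,y^u(s))=0.\end{cases}
\end{equation}
Are the intermediate rates in the third line ever needed? This is not decided in [BD] or in the sequel \citet{BD2}, where solutions of (\ref{eq:incl}) are obtained as weak limits. Assuming that the volume constraint is binding, i.e.\ $LT>1$, we give the following answers.

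\begin{enumerate}
\item For each cash flow there is a smallest set $\Sigma\subset[0,T]\times\Omega$ of partial exercise. All optimal controls coincide on $\Sigma$ and take values in $(0,L)$ there, and one of them is bang-bang everywhere else. The set $\Sigma$ can be read off from $\phi$ and any one optimal control (Theorem \ref{thm:sigma}).
\item Each filtration has a \emph{quiet set} $Q$, made up of the periods which are known at their start to bring no information. The set $\Sigma$ always avoids $Q$, and this is the only restriction: the controls which are uniquely optimal for some smooth cash flow are $L^1$-dense among the full-volume controls which are bang-bang on $Q$ (Theorem \ref{thm:main}). Hence bang-bang optimal controls exist for all cash flows if and only if $Q$ has full measure. In a Brownian or Poisson filtration $Q$ is a null set.
\item Partial exercise also occurs in Markovian models. If a bounded positive price is redrawn from a nondegenerate law at Poisson times, the optimal control is unique, and it is bang-bang exactly when that law does not charge an explicit open interval around its mean (Theorem \ref{thm:poisson}). We also give an example in which $X$ is a function of time and a single Brownian motion (Proposition \ref{prop:diffusion}). Its payoff is not monotone, and we make no claim about linear or call payoffs in diffusion models.
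\end{enumerate}

The reason for the failure can be seen from the proof of Lyapunov's theorem by \citet{Li66}, which shifts volume from one part of the set $\{0<u<L\}$ to another. A holder who cannot foresee the future may start such a shift only if she is certain to have enough of this set left to complete it. Our main construction is a stopping time which is finite with small probability, but which removes this certainty everywhere outside $Q$.

Intermediate optimal rates are familiar from production planning under random breakdowns, where they keep the inventory at a hedging point; see \citet{AK}. There they are caused by a convex running cost of the state, whereas the present problem is a linear program. In Section 3 we use the idea that a point at which weak and strong convergence agree leaves no room for oscillations. It comes from the Baire category approach to differential inclusions, initiated by \citet{Ce}.

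Section 2 recalls what we need from [BD] and gives a criterion for uniqueness. The set $\Sigma$ is constructed in Section 3. Section 4 contains the characterization in terms of the filtration, and Section 5 treats the two Markovian models.

\section{The control problem and a criterion for uniqueness}

Let $(\Omega,\F,\mathbb F,P)$ satisfy the usual conditions. A \emph{cash flow} is a nonnegative, right-continuous, adapted process $X$ on $[0,T]$ with $E[\sup_tX(t)^p]<\infty$ for some $p>1$. Let $m$ be the product of Lebesgue measure on $[0,T]$ and $P$. Relations between controls, and between subsets of $[0,T]\times\Omega$, are understood up to $m$-null sets. In particular, controls may be taken predictable.

For an $\F_t$-measurable $Y\le1$, let $U(t,Y)$ be the set of $[0,L]$-valued controls for which $y^u(s):=Y+\int_t^su(r)dr$ satisfies $y^u(T)\le1$. We use the following results of [BD], numbered as in the first arXiv version.

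\begin{itemize}
\item[(F1)] There is an optimal control in $U(t,Y)$. If $L(T-t)\ge1-Y$, then every control in $U(t,Y)$ is dominated by one with $y^u(T)=1$ (Propositions 2.1 and 2.2).
\item[(F2)] $J$ has an adapted version which is RCLL in $t$, and concave and Lipschitz in $y$ with an integrable Lipschitz constant. For this version, $J(t,Y)$ is the value of the problem on $U(t,Y)$ (Proposition 2.5).
\item[(F3)] For $u\in U(t,Y)$,
$$
J(t,Y)-E\Big[\int_t^TuX\,ds\,\Big|\,\F_t\Big]=E\Big[\int_t^T\big(L\phi(s,y^u(s))_+-u(s)\phi(s,y^u(s))\big)ds\,\Big|\,\F_t\Big].
$$
Thus $u$ is optimal if and only if (\ref{eq:incl}) holds (Corollary 5.2 and Theorem 5.3).
\end{itemize}
In [BD], (F3) is stated for deterministic $Y$. It extends at once to countably valued $Y$, and then to general $Y$ by approximation from below, because $\phi(s,\cdot)$ is left-continuous. Note also that $\phi(s,\cdot)$ is nonincreasing.

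Unless stated otherwise, we start from $(t,Y)=(0,0)$ and assume $LT>1$. We write $U=U(0,0)$ and $U'=\{u\in U;\ y^u(T)=1\}$. A control is \emph{bang-bang on} a set if it takes only the values $0$ and $L$ there.

Bang-bang controls are weakly dense in $U$: on each cell of a fine grid, one can spend at rate $L$ the volume which a given control spent on the preceding cell. So the restriction to bang-bang controls never changes the price. The question is whether the price is attained.

\begin{defi}
Call the times $kT2^{-n}$ \emph{dyadic}. A measurable set $A\subset[0,T]\times\Omega$ is \emph{elusive} if, for every dyadic $s<T$ and every $\eta>0$,
$$
P\Big(\int_s^T\one_A(r)dr\le\eta\,\Big|\,\F_s\Big)>0\quad\text{a.s.}
$$
\end{defi}

\begin{lem}\label{lem:elusive}
Let $h$ be a bounded predictable process which vanishes outside an elusive set. If $\int_0^Th(r)dr=0$ a.s., then $h=0$.
\end{lem}
\begin{proof}
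We may assume $|h|\le\one_A$ with $A$ elusive. For dyadic $s$, the $\F_s$-measurable variable $H(s)=\int_0^sh(r)dr$ satisfies $|H(s)|\le\int_s^T\one_A(r)dr$. The conditional probability in the definition therefore vanishes on $\{|H(s)|>\eta\}$, so this event is null. Hence $H=0$ by continuity.
\end{proof}

The next proposition combines this lemma with a martingale multiplier, as in the dual problem of \citet{BD2}.

\begin{prop}\label{prop:unique}
Suppose that $X>0$, that $u\in U'$, and that $\Lambda$ is a bounded RCLL martingale with $u=L$ on $\{X>\Lambda\}$ and $u=0$ on $\{X<\Lambda\}$. If $\{X=\Lambda\}$ is elusive, then $u$ is the unique optimal control.
\end{prop}
\begin{proof}
As $X>0$, all optimal controls lie in $U'$ by (F1). For $v\in U'$ we have $E\int_0^T(u-v)\Lambda\,ds=E[\Lambda(T)\int_0^T(u-v)ds]=0$. Consequently,
$$
E\int_0^T(u-v)X\,ds=E\int_0^T|u-v|\,|X-\Lambda|\,ds\ge0 .
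$$
Equality forces $u-v$ to vanish outside $\{X=\Lambda\}$, and then $u=v$ by Lemma \ref{lem:elusive}.
\end{proof}

\begin{exmp}
Let $L=1$ and $T=2$. Let $W$ be a Brownian motion started at zero, put $\rho=\inf\{t;\ W(t)=1\}\wedge1$, and consider
$$
X(t)=1+\tfrac14(t-\rho)_+(1+\rho/2-t).
$$
The set $[0,\rho]$ is elusive. Taking $\Lambda=1$, we see that
$$
u=\tfrac12\one_{[0,\rho]}+\one_{(\rho,1+\rho/2]}
$$
is the only optimal control. The holder wants to have spent the volume $\rho/2$ at time $\rho$, and $\rho$ may come at any moment.
\end{exmp}

\section{The set of necessary partial exercise}

In this section the cash flow is fixed. The zeros of $\phi(s,\omega,\cdot)$ form an interval, which consists of the volumes at which the holder is indifferent. Let $R$ be the set of all $(s,\omega)$ for which this interval has at most one point. It is progressively measurable, since its complement is the union of the sets $\{\phi(\cdot,y)=\phi(\cdot,y')=0\}$ over rational $y<y'\le1$.

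\begin{thm}\label{thm:sigma}
There is a predictable set $\Sigma$ with the following properties.\\
(i) For every optimal control $u$, we have $\Sigma=\{0<u<L\}\cap R$.\\
(ii) All optimal controls coincide on $\Sigma$.\\
(iii) Some optimal control is bang-bang outside $\Sigma$.\\
In particular, a bang-bang optimal control exists if and only if $m(\Sigma)=0$.
\end{thm}

The proof rests on the fact that optimal trajectories can be mixed with a weight which varies in time.

\begin{lem}\label{lem:mix}
Let $Y_0,Y_1\le1$ be $\F_t$-measurable with $|Y_1-Y_0|\le1$, and suppose that $J(t,\cdot)$ is affine between $Y_0$ and $Y_1$. Let $u_i\in U(t,Y_i)$ be optimal, with cumulative volume $y_i$. Define
$$
d=y_1-y_0,\quad w=u_0\wedge(L-u_0),\quad \alpha_n(s)=\dist\Big(\frac{1}{2(1+LT)}\int_t^sw(r)dr,\ \frac1n\mathbb Z\Big).
$$
Then, for every $n\ge1$, the time derivative
$$
v_n=(1-\alpha_n)u_0+\alpha_nu_1+\dot\alpha_nd
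$$
of $y_0+\alpha_nd$ is an optimal control in $U(t,Y_0)$.
\end{lem}
\begin{proof}
We have $0\le\alpha_n\le1/2$, so $(1-\alpha_n)u_0+\alpha_nu_1$ lies in $[w/2,L-w/2]$. Since $|d|\le1+LT$, also $|\dot\alpha_nd|\le w/2$. Thus $0\le v_n\le L$. The trajectory $y_0+\alpha_nd$ starts at $Y_0$ and stays between $y_0$ and $y_1$, so $v_n\in U(t,Y_0)$.

For $\epsilon\in[0,1]$ let $u_\epsilon=(1-\epsilon)u_0+\epsilon u_1$ and $y_\epsilon=y_0+\epsilon d$. As $J(t,\cdot)$ is affine between $Y_0$ and $Y_1$, the control $u_\epsilon$ is optimal for the initial volume $y_\epsilon(t)$. Outside one null set, all pairs $(u_\epsilon,y_\epsilon)$ with rational $\epsilon$ satisfy (\ref{eq:incl}). We check (\ref{eq:incl}) for $v_n$ at the remaining points.

On $\{\alpha_n=0\}$ we have $\dot\alpha_n=0$ almost everywhere, so $v_n$ and its trajectory agree with $u_0$ and $y_0$. On $\{u_0=u_1=L\}$ we have $w=0$ and $v_n=L$. Here $\phi(s,\cdot)$ is nonnegative at $y_0(s)$ and $y_1(s)$, and hence between them. The set $\{u_0=u_1=0\}$ is treated in the same way. At all other points $\alpha_n(s)\in(0,1)$, and $0<u_\epsilon(s)<L$ for every $\epsilon\in(0,1)$. So $\phi(s,y_\epsilon(s))=0$ for all rational $\epsilon\in(0,1)$, and by monotonicity also for $\epsilon=\alpha_n(s)$. Now (F3) applies.
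\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sigma}]
The set $\mathcal O$ of optimal controls is a nonempty, closed, bounded, convex subset of the Hilbert space $L^2(m)$. Every such set has a strongly exposed point, i.e.\ a point to which all maximizing sequences of some continuous linear functional converge in norm; see \citet{Li63}. Let $u^\circ$ be such a point. Then every sequence in $\mathcal O$ which converges weakly to $u^\circ$ converges in norm. Put
$$
y^\circ=y^{u^\circ},\qquad w=u^\circ\wedge(L-u^\circ),\qquad \Sigma=\{w>0\}.
$$
Property (iii) holds by definition.

\emph{Step 1:} Every $u\in\mathcal O$ satisfies
\begin{equation}\label{eq:pinch}
y^u=y^\circ\quad\text{on }\Sigma .
\end{equation}
Apply Lemma \ref{lem:mix} with $t=0$, $Y_0=Y_1=0$, $u_0=u^\circ$ and $u_1=u$. The controls $v_n\in\mathcal O$ are bounded, and their trajectories converge uniformly to $y^\circ$ because $\alpha_n\le1/(2n)$. Hence $v_n\to u^\circ$ weakly, and therefore in norm. On the other hand,
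$$
v_n-u^\circ=\alpha_n(u-u^\circ)+\dot\alpha_nd,\qquad |\dot\alpha_nd|=\frac{w|d|}{2(1+LT)} .
$$
Thus $wd=0$, which is (\ref{eq:pinch}). The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so (ii) follows.

\emph{Step 2:} $\Sigma\subset R$.

On $\Sigma$ we have $\phi(s,y^\circ(s))=0$. If $m(\Sigma\setminus R)>0$, there is a rational $\delta$ with $0<|\delta|\le1$ such that the set
$$
N=\{(s,\omega);\ y^\circ(s)+\delta\le1,\ \phi(s,y^\circ(s)+\delta)=\phi(s,y^\circ(s))\}
$$
satisfies $m(N\cap\Sigma)>0$. By Lebesgue's differentiation theorem and Fubini's theorem, we can fix $t<T$ such that, with positive probability,
\begin{equation}\label{eq:density}
(t,\omega)\in N\quad\text{and}\quad\int_t^sw(r)dr>0\ \text{ for all }s>t .
\end{equation}
Let $Y_0=y^\circ(t)$ and $Y_1=Y_0+\delta\one_N(t)$. The function $D_y^-J(t,\cdot)$ takes the same value at $Y_0$ and $Y_1$, so $J(t,\cdot)$ is affine between them. Apply Lemma \ref{lem:mix} with $n=1$, $u_0=u^\circ$ and any optimal $u_1\in U(t,Y_1)$. The control $v$ which equals $u^\circ$ up to $t$ and $v_1$ afterwards satisfies (\ref{eq:incl}), so $v\in\mathcal O$. On the event (\ref{eq:density}), however, $y^v-y^\circ=\alpha_1d$ is nonzero on an interval with left endpoint $t$, and this interval meets $\Sigma$ in a set of positive length. This contradicts (\ref{eq:pinch}).

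\emph{Step 3:} We prove (i). Let $u\in\mathcal O$. The first two steps give $\Sigma\subset\{0<u<L\}\cap R$. On $\{0<u<L\}$, the optimal control $(u+u^\circ)/2$ also takes values in $(0,L)$. Hence both $y^u(s)$ and $(y^u(s)+y^\circ(s))/2$ are zeros of $\phi(s,\cdot)$. On $\{0<u<L\}\cap R$ this gives $y^u=y^\circ$ and then $u=u^\circ$. So this set is contained in $\Sigma$.
\end{proof}

\section{Characterization of the bang-bang principle}

We now fix the filtration and let the cash flow vary.

\begin{defi}
Let $I=(s,t)\subset[0,T]$. An event $B\in\F_s$ is \emph{quiet on} $I$ if $B\cap C\in\F_s$ for every $C\in\F_t$. Countable unions of such events are quiet on $I$, so there is an almost surely largest one, which we denote by $B(I)$. The \emph{cells of level} $n$ are the intervals $(kT2^{-n},(k+1)T2^{-n})$, $0\le k<2^n$. The \emph{quiet set} of $\mathbb F$ is
$$
Q=\bigcup_{I\text{ a cell}}I\times B(I).
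$$
\end{defi}

If $I\subset I'$, then $B(I')\subset B(I)$ a.s. Therefore $Q$ contains $I\times B(I)$ for every open interval $I$, and does not depend on the choice of the grid.

\begin{exmp}
(a) If $\mathbb F$ is constant between finitely many deterministic dates, then $Q$ has full measure. The same holds for a Brownian filtration which is time-changed by the Cantor function.\\
(b) If $\mathbb F$ carries a nondeterministic $\mathbb F$-L\'evy process, then $Q$ is null, because the increment over $(s,t)$ is nonconstant and independent of $\F_s$. In particular, the periods between the jumps of a Poisson process are not quiet.
\end{exmp}

We call a cash flow \emph{smooth} if it takes values in $[1/2,3/2]$, its paths are infinitely differentiable, and each derivative is bounded by a deterministic constant. The following theorem is our main result.

\begin{thm}\label{thm:main}
Suppose $LT>1$.\\
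(i) For every cash flow, $m(\Sigma\cap Q)=0$. Hence some optimal control is bang-bang on $Q$.\\
(ii) Let $u\in U'$ be bang-bang on $Q$, and let $\epsilon>0$. Then there is a smooth cash flow with a unique optimal control $v$, and
$$
E\int_0^T|v(s)-u(s)|ds\le\epsilon .
$$
If $m(Q)=0$, one can also achieve $P(\int_0^T|v(s)-u(s)|ds=0)\ge1-\epsilon$.
\end{thm}

A unique optimal control belongs to $U'$ by (F1), and it is bang-bang on $Q$ by (i). The theorem thus says that the $L^1(m)$-closure of the set of uniquely optimal controls is exactly
$$
\{u\in U';\ u\text{ is bang-bang on }Q\}.
$$
Two lemmas prepare the proof.

\begin{lem}\label{lem:coin}
For every interval $I=(s,t)$ there is an event $C\in\F_t$ such that $0<P(C|\F_s)\le1/2$ a.s.\ outside $B(I)$.
\end{lem}
\begin{proof}
For $C\in\F_t$ let $H(C)=\{0<P(C|\F_s)<1\}\in\F_s$. Given $C_1,C_2,\ldots$, the event
$$
C=\bigcup_j\Big(C_j\cap H(C_j)\setminus\bigcup_{i<j}H(C_i)\Big)
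$$
satisfies $H(C)=\bigcup_jH(C_j)$. So we can choose $C$ such that $H(C)$ is almost surely largest. Outside $H(C)$, every $C'\in\F_t$ has conditional probability zero or one, and hence agrees a.s.\ with $\{P(C'|\F_s)=1\}$. The complement of $H(C)$ is therefore quiet on $I$ and is contained in $B(I)$. It remains to replace $C$ by its complement on $\{P(C|\F_s)>1/2\}$.
\end{proof}

\begin{lem}\label{lem:alarm}
For every $\epsilon>0$ there is a stopping time $\tau$ with values in $[0,T]\cup\{\infty\}$ such that $P(\tau<\infty)\le\epsilon$ and $[0,\tau\wedge T]\setminus Q$ is elusive.
\end{lem}
\begin{proof}
On each grid we wait for a long run of the events from Lemma \ref{lem:coin}, skipping the quiet cells. Fix $n\ge1$ and write $t_k=kT2^{-n}$ and $B_k=B((t_k,t_{k+1}))$. Let $C_k$ be the event which the lemma provides for this cell. For $j\le l\le2^n$ define
$$
M_{j,l}=\prod_{k=j}^{l-1}\big(\one_{B_k}+2\cdot\one_{C_k\setminus B_k}\big),\qquad
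\tau_n=\min\{t_l;\ M_{j,l}\ge4^n\text{ for some }j<l\},
$$
with $\min\emptyset=\infty$. For fixed $j$, the sequence $(M_{j,l})_{l\ge j}$ is a nonnegative $(\F_{t_l})$-supermartingale which starts at one. The maximal inequality gives
$$
P(\tau_n<\infty)\le2^n4^{-n}=2^{-n}.
$$
Choose $n_0\ge1$ with $2^{1-n_0}\le\epsilon$ and let $\tau=\inf_{n\ge n_0}\tau_n$. This is a stopping time by the right-continuity of $\mathbb F$, and $P(\tau<\infty)\le\epsilon$.

Now let $s<T$ be dyadic and $\eta>0$. Take $n\ge n_0$ so large that $s=t_j$ is a grid point of level $n$ and $2nT2^{-n}\le\eta$. Each event $B_k\cup C_k\in\F_{t_{k+1}}$ has a.s.\ positive conditional probability given $\F_{t_k}$. By backward induction, the event
$$
D=\bigcap_{k\ge j}(B_k\cup C_k)
$$
satisfies $P(D|\F_s)>0$ a.s. For $\omega\in D$, the product $M_{j,\cdot}(\omega)$ doubles on each cell with $\omega\notin B_k$ and is unchanged on the other cells. So at most $2n$ cells of the first kind lie between $s$ and $\tau_n\wedge T$. The cells of the second kind belong to $Q$. Thus, on $D$, the time spent in $[0,\tau\wedge T]\setminus Q$ after $s$ is at most $2nT2^{-n}\le\eta$.
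\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $u$ be optimal, $w=u\wedge(L-u)$, and let $I=(s,t)$ be a cell. The variable $\zeta=\one_{B(I)}\int_s^tw(r)dr$ is $\F_s$-measurable. On $I\times B(I)$, set $h(r)=w(r)$ if $\int_s^rw\le\zeta/2$ and $h(r)=-w(r)$ otherwise. Set $h=0$ elsewhere. Then $h$ is predictable and $\int_0^Th(r)dr=0$, so $u\pm h\in U$. Both controls are optimal, because their average is. By Theorem \ref{thm:sigma}, $h=0$ and $w>0$ on $\Sigma$. As $|h|=w$ on $I\times B(I)$, the set $\Sigma\cap(I\times B(I))$ is null.

(ii) \emph{Step 1:} We make $u$ locally constant on $Q$.

Let $G_n$ be the union, over the cells $I$ of level $n$, of the sets
$$
I\times\Big(B(I)\cap\Big\{\int_Iu(r)dr>L|I|/2\Big\}\Big).
$$
It is predictable, because $B(I)$ is quiet on $I$. Define $u_n=L$ on $G_n$, $u_n=0$ on $Q\setminus G_n$, and $u_n=u$ outside $Q$. For almost every $(r,\omega)\in Q$ we have $\omega\in B(I)$ for all small cells $I\ni r$, and the averages of $u$ over these cells converge to $u(r,\omega)\in\{0,L\}$. Hence $u_n\to u$ almost everywhere. Fix $n$ with $E\int_0^T|u_n-u|ds\le\epsilon/4$.

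\emph{Step 2:} We construct $v$.

Take $\tau$ from Lemma \ref{lem:alarm} with $P(\tau<\infty)\le\epsilon/4$. With $y_n(s)=\int_0^su_n(r)dr$, let
$$
\sigma=\tau\wedge\inf\{s;\ y_n(s)\notin(1-L(T-s),1)\},\qquad \sigma'=\sigma+\frac{1-y_n(\sigma)}{L}.
$$
Then $\sigma\le\sigma'\le T$, and $\sigma'$ is $\F_\sigma$-measurable. The control
$$
v=u_n\one_{[0,\sigma]}+L\one_{(\sigma,\sigma']}
$$
belongs to $U'$. On $\{\tau=\infty\}$, it is either identically $0$ or identically $L$ after $\sigma$. So $v-u$ has a constant sign after $\sigma$, and its integral over $[0,T]$ is zero. This yields
$$
\int_0^T|v-u|ds\le2\int_0^T|u_n-u|ds\quad\text{on }\{\tau=\infty\}.
$$
On $\{\tau<\infty\}$ the left-hand side is at most $2$. Hence $E\int_0^T|v-u|ds\le\epsilon$. If $m(Q)=0$, then $u_n=u$, and so $v=u$ on $\{\tau=\infty\}$.

\emph{Step 3:} We construct the cash flow.

Enumerate the cells as $I_j=(s_j,t_j)$, $j\ge1$, and define
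$$
B_j^+=\Big\{P\Big(\int_{I_j}v\,dr=L|I_j|\,\Big|\,\F_{s_j}\Big)=1\Big\},\quad
B_j^-=\Big\{P\Big(\int_{I_j}v\,dr=0\,\Big|\,\F_{s_j}\Big)=1\Big\}.
$$
Let $O^\pm=\bigcup_jI_j\times B_j^\pm$. Then $v=L$ on $O^+$ and $v=0$ on $O^-$. In particular, $O^+\cap O^-$ is null. We claim that
\begin{equation}\label{eq:cover}
Q\cup(\sigma,T]\subset O^+\cup O^- .
\end{equation}
Indeed, for almost every $(r,\omega)$ on the left-hand side, $r$ is not dyadic and differs from $\sigma$ and $\sigma'$. For all small cells $I_j\ni r$, the control $v(\cdot,\omega)$ is then identically $0$ or identically $L$ on $I_j$, and $\omega$ belongs to the event $B(I_j)\cup\{\sigma\le s_j\}\in\F_{s_j}$. On this event $\int_{I_j}v\,dr$ is $\F_{s_j}$-measurable, which proves (\ref{eq:cover}).

Choose $\varphi_j\in C^\infty(\mathbb R)$ which is positive on $I_j$, vanishes elsewhere, and is bounded by $2^{-j-1}$ together with its first $j$ derivatives. Then
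$$
X(s)=1+\sum_{j\ge1}\varphi_j(s)\big(\one_{B_j^+}-\one_{B_j^-}\big)
$$
is adapted and is a smooth cash flow. We have $\{X>1\}=O^+$ and $\{X<1\}=O^-$. By (\ref{eq:cover}), the set $\{X=1\}$ is contained in $[0,\tau\wedge T]\setminus Q$ and is therefore elusive. Proposition \ref{prop:unique} with $\Lambda=1$ shows that $v$ is the unique optimal control.
\end{proof}

\begin{cor}
For $LT>1$, the following statements are equivalent.\\
(a) The quiet set $Q$ has full measure.\\
(b) Every cash flow admits a bang-bang optimal control.\\
(c) Every smooth cash flow admits a bang-bang optimal control.
\end{cor}
\begin{proof}
By Theorem \ref{thm:main} (i), (a) implies (b), and (b) implies (c) trivially. Suppose that (a) fails. The set $Q$ is the disjoint union of the rectangles $I\times(B(I)\setminus B(I'))$, where $I'$ is the parent of the cell $I$, and $B(I')=\emptyset$ for $I=(0,T)$. On each rectangle, let $u=L$ on the initial part of $I$ of length $|I|/(LT)$ and $u=0$ on the rest. Outside $Q$, let $u=1/T\in(0,L)$. Then $u\in U'$ is bang-bang on $Q$ and has a positive $L^1(m)$-distance from the set of bang-bang controls. By Theorem \ref{thm:main} (ii), (c) fails.
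\end{proof}

\section{Two Markovian models}

The cash flows of the previous section are path dependent and are built from the control. We now consider two models which are given in advance.

\subsection{A price which is redrawn at Poisson times}

Let $\mu$ be a probability measure on $(0,\infty)$ which has bounded support and is not a point mass. Let $\xi_0,\xi_1,\ldots$ be independent with law $\mu$, and let $N$ be an independent Poisson process with intensity $\gamma>0$. We consider
$$
X(t)=\xi_{N(t)}
$$
in the augmented filtration generated by $(N,X)$. Write $\bar x$ for the mean of $\mu$ and
$$
C(z)=\int(x-z)_+\mu(dx),\qquad \Pi(z)=\int(z-x)_+\mu(dx).
$$
Define $\overline\psi$ and $\underline\psi$ on $[0,\infty)$ by
$$
\overline\psi{}'=\gamma C(\overline\psi),\qquad \underline\psi'=-\gamma\Pi(\underline\psi),\qquad \overline\psi(0)=\underline\psi(0)=\bar x .
$$
These are the classical threshold equations for selecting one offer from a Poisson stream; see \citet{Al}. The two functions are strictly monotone. They tend to the largest and the smallest point of the support of $\mu$, respectively, without reaching it.

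As state variables we use the remaining exercise time and the remaining idle time,
$$
a(t)=\frac{1-y^u(t)}{L},\qquad b(t)=T-t-a(t).
$$
The exercise threshold will be the solution $\psi$ of
\begin{equation}\label{eq:volterra}
\begin{split}
\psi(a,b)=\bar x&-\gamma\int_0^ae^{-\gamma(a-\eta)}C(\psi(\eta,b))d\eta\\
&+\gamma\int_0^be^{-\gamma(b-\eta)}\Pi(\psi(a,\eta))d\eta .
\end{split}
\end{equation}

\begin{lem}\label{lem:psi}
Equation (\ref{eq:volterra}) has a unique continuous solution on $[0,T]^2$. It satisfies $\psi(0,\cdot)=\overline\psi$ and $\psi(\cdot,0)=\underline\psi$. The difference quotients of $-\psi$ in $a$ and of $\psi$ in $b$ lie between two positive constants. If $\mu$ has no atoms, then $\psi$ is continuously differentiable.
\end{lem}
\begin{proof}
Since $C$ and $\Pi$ are $1$-Lipschitz, the right-hand side of (\ref{eq:volterra}) is a contraction for the norm $\sup e^{-4\gamma(a+b)}|\psi(a,b)|$. This gives existence and uniqueness. Write the equation as $\psi=\bar x-p+q$, and denote partial derivatives by subscripts. From $C(\psi)-\Pi(\psi)=\bar x-\psi=p-q$ we obtain
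$$
r:=C(\psi)-p=\Pi(\psi)-q,\qquad p_a=q_b=\gamma r .
$$
As $p(0,\cdot)=q(\cdot,0)=0$, the boundary values are as claimed. Moreover, $r(0,b)=C(\overline\psi(b))\ge e^{-\gamma b}C(\bar x)>0$.

Suppose first that the distribution function $F$ of $\mu$ is continuous, so that $\Pi'=F$ and $C'=F-1$. For fixed $a$, the function $q(a,\cdot)$ solves
$$
q_b=\gamma\big(\Pi(\bar x-p(a,b)+q)-q\big),\qquad q(a,0)=0 .
$$
The right-hand side has continuous derivatives in $a$ and $q$. Hence $q_a$ exists, is continuous, and solves the linearized equation. The same argument applies to $p_b$. Thus $\psi$ is continuously differentiable, and
\begin{align*}
\psi_a&=-\gamma r+q_a,& \partial_bq_a&=-\gamma(1-F(\psi))q_a-\gamma^2F(\psi)r,& q_a(a,0)&=0,\\
\psi_b&=\gamma r-p_b,& \partial_ap_b&=-\gamma F(\psi)p_b-\gamma^2(1-F(\psi))r,& p_b(0,b)&=0 .
\end{align*}
Assume that $r\ge0$ on $[0,a^*]\times[0,T]$. The first line gives $q_a\le0$ and $\psi_a\le0$ there. Hence
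$$
r_a=-(1-F(\psi))\psi_a-\gamma r\ge-\gamma r,
$$
and $r\ge e^{-2\gamma T}C(\bar x)$ on this rectangle. By continuity, the largest such $a^*$ is $T$. The two linear equations now show that $q_a$ and $p_b$ lie in $[-\gamma^2T\max r,0]$. Therefore
\begin{equation}\label{eq:slopes}
\gamma e^{-2\gamma T}C(\bar x)\ \le\ -\psi_a,\ \psi_b\ \le\ \gamma(1+\gamma T)\max r .
\end{equation}

For general $\mu$, take its convolution with the uniform law on $[0,1/n]$. The corresponding $\bar x$, $C$ and $\Pi$ converge uniformly. By the contraction property, so do $\psi$ and $r$. The bounds (\ref{eq:slopes}) carry over to the difference quotients of the limit.
\end{proof}

We define a control $u^*$ successively between the jumps of $N$. As long as $a,b>0$, it follows three rules.
\begin{itemize}
\item If $X>\psi(a,b)$, exercise at rate $L$. Then $\psi(a,b)$ increases.
\item If $X<\psi(a,b)$, do not exercise. Then $\psi(a,b)$ decreases.
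\item Once $X=\psi(a,b)$, move along this level curve of $\psi$ until the next jump.
\end{itemize}
After $a$ has reached zero we set $u^*=0$, and after $b$ has reached zero we set $u^*=L$. Thus $u^*\in U'$.

By Lemma \ref{lem:psi}, a level curve is the graph of an increasing bi-Lipschitz function, which can be followed down to $\{ab=0\}$. Together with $a+b=T-t$, the third rule therefore determines a unique motion, and its rate lies strictly between $0$ and $L$. If $\mu$ has no atoms, this rate is
$$
u^*=L\,\frac{\psi_b}{\psi_b-\psi_a}.
$$

\begin{thm}\label{thm:poisson}
Suppose $LT>1$. Then $u^*$ is the unique optimal control. It is bang-bang if and only if
\begin{equation}\label{eq:gap}
\mu\Big(\big(\underline\psi(1/L),\ \overline\psi(T-1/L)\big)\Big)=0 .
\end{equation}
In particular, it is never bang-bang if $\bar x$ belongs to the support of $\mu$. It is bang-bang for all $L$ and $T$ if and only if the support consists of two points.
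\end{thm}
\begin{proof}
\emph{Step 1:} We construct a martingale for Proposition \ref{prop:unique}. Let
\begin{equation*}
\begin{split}
V(x,a,b)=x&-\gamma\int_0^ae^{-\gamma(a-\eta)}(x-\psi(\eta,b))_+d\eta\\
&+\gamma\int_0^be^{-\gamma(b-\eta)}(\psi(a,\eta)-x)_+d\eta .
\end{split}
\end{equation*}
By the monotonicity of $\psi$, the first integral vanishes if $x\le\psi(a,b)$, and the second one vanishes if $x\ge\psi(a,b)$. For $a,b>0$, the differences $x-V$ and $x-\psi$ thus have the same sign. Equation (\ref{eq:volterra}) says that $\int V(x,a,b)\mu(dx)=\psi(a,b)$.

Evaluate $V$ and $\psi$ along $(X(t),a(t),b(t))$ under $u^*$. The jumps of $V$ have the compensator $\gamma(\psi-V)dt$. Between the jumps there are three regimes.

When $u^*=L$, the second integral is zero, $b$ is constant and $\dot a=-1$. Hence $\dot V=\gamma(X-\psi)_+-\gamma(X-V)$, and the total drift of $V$ is $\gamma(\psi-X)_+$. It vanishes unless $b=0$. When $u^*=0$, the total drift is likewise $-\gamma(X-\psi)_+$, which vanishes unless $a=0$. On a level curve we have $V=X=\psi$, and the drift is zero. Consequently,
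$$
\Lambda(t)=V(t)+\gamma\int_0^t\big((X-\psi)_+\one_{\{a=0\}}-(\psi-X)_+\one_{\{b=0\}}\big)ds
$$
is a bounded martingale.

\emph{Step 2:} We check the hypotheses of that proposition.

While $a,b>0$, the differences $X-\Lambda$ and $X-\psi$ have the same sign. Suppose that $a$ has reached zero before time $t<T$. Then $V(t)\ge X(t)$, with strict inequality if $X(t)<\psi$. If $X(t)>\psi$ and $t$ is not a jump time, then $\Lambda(t)>V(t)$. The equality $X(t)=\psi=\overline\psi(T-t)$ holds at most once between two jumps. So $\Lambda>X$ almost everywhere on $\{a=0\}$. In the same way, $\Lambda<X$ almost everywhere on $\{b=0\}$.

We have shown that $u^*=L$ on $\{X>\Lambda\}$, that $u^*=0$ on $\{X<\Lambda\}$, and that
\begin{equation}\label{eq:slide}
\{X=\Lambda\}=\{X=\psi(a,b),\ a>0,\ b>0\}=\{0<u^*<L\}.
\end{equation}
This set is elusive. Indeed, given $\F_s$, there is a positive probability that $N$ jumps exactly once in $(s,T]$, that it does so before $s+\eta$, and that the new price exceeds $\overline\psi(T)=\max\psi$. The set (\ref{eq:slide}) is not visited after such a jump. Hence $u^*$ is the unique optimal control.

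\emph{Step 3:} We prove the criterion.

For $0<a\le1/L$ and $0<b\le T-1/L$, the value $\psi(a,b)$ lies in the open interval in (\ref{eq:gap}). If $\mu$ does not charge this interval, the set (\ref{eq:slide}) is null. Otherwise, with positive probability $\xi_0$ lies in the interval and $N$ does not jump. Then $\psi(a,b)$ reaches $\xi_0$ while $a,b>0$, and the level curve is followed for a positive time. The last two assertions follow from the properties of $\underline\psi$ and $\overline\psi$ noted above.
\end{proof}

\subsection{A function of Brownian motion}

Let $g$ be an infinitely differentiable function on $\mathbb R$ with compact support in $(0,\infty)$ and $|g|<1$. Assume that $g$ takes both signs and attains its maximum on a whole interval. Let $W$ be a Brownian motion with $W(0)=-1$, equipped with its augmented filtration, and put
$$
X(t)=1+g\Big(\frac{W(t)}{\sqrt{T-t}}\Big),\quad t<T,\qquad X(T)=1 .
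$$
The paths of $X$ are continuous, since $W(T)\ne0$ a.s. Let $\rho=\inf\{t;\ W(t)=0\}\wedge T$.

\begin{prop}\label{prop:diffusion}
There is a $\theta\in(0,1)$, depending only on $g$, such that for $LT=1/\theta$ every optimal control equals $\theta L$ on $[0,\rho]$.
\end{prop}
\begin{proof}
Let $\beta$ be a Brownian motion started at zero, and set $G(t)=g(\beta(t)/\sqrt{1-t})$ for $t<1$ and $G(1)=0$. For $z\in[0,1]$, let $k(z)$ be the supremum of $E\int_0^1uG\,dt$ over the $[0,1]$-valued controls with $\int_0^1u\,dt=z$. If $\tilde J$ is the value for the cash flow $1+G$ with horizon one and maximal rate one, then $k(z)=\tilde J(0,1-z)-z$. By (F1) and (F2), the supremum is attained and $k$ is continuous and concave.

\emph{Step 1:} All maximizers of $k$ lie in $(0,1)$.

Let $\sigma$ be the first time at which $G=\max g$, capped at one. Then $E[G(\sigma)]>0$. Exercising for a duration $z$ from the time $\sigma\wedge(1-z)$ on gives $\liminf_{z\downarrow0}k(z)/z\ge E[G(\sigma)]$. So $k(z)>0=k(0)$ for small $z$. Pausing in the same way when $G$ reaches $\min g$ gives $k(1-z)>k(1)$ for small $z$.

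\emph{Step 2:} The maximizer is unique.

Let $t<1$ and $y<1$. Given $\F_t$, the remaining time which $G$ spends at $\max g$ is less than $1-y$ with positive probability. Together with concavity, this yields
$$
-D_y^-\tilde J(t,y)\le\frac{\tilde J(t,y)}{1-y}<1+\max g .
$$
By monotonicity, the resulting strict bound on $-D_y^-\tilde J(t,y)$ holds a.s.\ for all $y<1$ simultaneously. So, by (F3), an optimal control runs at the full rate whenever $G=\max g$ and some volume is left.

Suppose that $z_1<z_2$ are maximizers, with optimal controls $u_1$ and $u_2$. Then $\bar u=(u_1+u_2)/2$ is optimal for the volume $(z_1+z_2)/2$. Choose $0<\eta<\min\{z_1,z_2-z_1,1-z_2\}$. With positive probability, $G=\max g$ throughout $[\eta,1-\eta]$. On this event $u_1$ has run out by the time $z_1+\eta$, whereas $u_2$ cannot run out before $z_2$. Hence $\bar u\le1/2$ on $(z_1+\eta,z_2)$, although $\bar u$ has volume left and $G=\max g$. This is a contradiction.

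\emph{Step 3:} Let $\theta$ be the maximizer and $LT=1/\theta$.

For $u\in U'$ put $a(t)=(1-y^u(t))/L$, so that $a(0)=\theta T$. We have $X=1$ on $[0,\rho]$. The strong Markov property and Brownian scaling give
$$
E\int_0^TuX\,ds\le1+E\Big[\one_{\{\rho<T\}}(T-\rho)\,k\Big(\frac{a(\rho)}{T-\rho}\Big)\Big]\le1+k(\theta)E[T-\rho].
$$
Both inequalities are equalities for the control which uses the rate $\theta L$ up to $\rho$ and the rescaled optimizer for $k(\theta)$ afterwards. Since $X>0$, every optimal control $u$ lies in $U'$. It must therefore satisfy $a(\rho)=\theta(T-\rho)$ a.s., that is,
$$
\int_0^\rho(u(s)-\theta L)ds=0 .
$$
The set $[0,\rho]$ is elusive, and Lemma \ref{lem:elusive} completes the proof.
\end{proof}

\end{document}
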